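# Model Misspecification on a Price Ladder: Minimax Regret with Non-IID Features

Claude

*Autonomous unpublished manuscript*

We consider a seller who prices from an evenly spaced ladder and faces an arbitrary sequence of $m$ real-valued features. Demand is linear in price, and the benchmark rounds the optimal price of the best linear approximation of demand. Nambiar, Simchi-Levi and Wang (2019) give $O(T^{2/3})$ regret bounds for a ladder and for non-IID features separately. We show that together they make the problem nonparametric. For a fixed ladder, fixed $m\ge2$, and a feature effect that is Hölder with exponent $\beta\le1$, the minimax regret is $\Theta(T^{(m-1+\beta)/(m-1+2\beta)})$. Without continuity it is linear. In the Hölder model we also determine the minimax regret, up to constant factors, for every ladder with at most $T$ steps, and attain it with a polynomial-time algorithm. These lower bounds use features of high numerical precision. For binary features and a fixed ladder, we show that the minimax regret is $\Theta(m\sqrt T)$ when $T^{1/6}\le m\le\sqrt T/2$.

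*Key words:* revenue management; pricing; model misspecification; price ladder; minimax regret

## 1. Introduction

One reason to price with a linear model is that it has few parameters. Even if the model is wrong, the seller may hope to match its best version quickly, however complicated the true demand is. Nambiar, Simchi-Levi and Wang (2019), henceforth NSW, support this hope with their random price shock (RPS) algorithm. They state a regret bound of $O(\sqrt T)$ for IID features and a price interval. They then give two extensions, each with regret $O(T^{2/3})$: one to a price ladder and one to non-IID features.

A retailer typically needs both extensions. NSW's own case study has prices ending in 99 cents and seasonal features, although their theorems do not cover this combination. We ask what guarantee is possible for it.

The difficulty comes from rounding. A rounded linear price jumps across certain hyperplanes in feature space. If the model is correct, the two adjacent prices earn the same revenue on such a hyperplane, so the exact position of the jump hardly matters. If the model is wrong, they earn different revenues. With non-IID features, the position of the jump can then encode the better price at many different places along the hyperplane. To keep up, the seller must learn the true demand there.

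### 1.1. Overview

Let $\Delta\ge1/T$ be the ladder spacing. For fixed $m\ge2$ and Hölder exponent $\beta\le1$, Theorems 1 and 2 show that the minimax regret is of order $\sqrt T+\Delta T\rho_*$, where $\rho_*$ solves the explicit equation (3). The bounds match without logarithmic factors.

On a fixed ladder the rate is $T^{(m-1+\beta)/(m-1+2\beta)}$. This is the rate for nonparametric bandits with $m-1$ covariates, so the linear benchmark saves exactly one dimension. It exceeds $T^{2/3}$ in every case except $m=2$, $\beta=1$.

For a Lipschitz feature effect ($\beta=1$), the result reads as follows.

| Ladder spacing | Order of the minimax regret |
|---|---|
| $\Delta\ge T^{-1/(m+2)}$ | $(\Delta T)^{m/(m+1)}$ |
| $T^{-3/m}\le\Delta\le T^{-1/(m+2)}$ | $\sqrt T+\Delta^{(m+4)/(m+3)}\,T^{(m+2)/(m+3)}$ |
| $\Delta\le T^{-3/m}$ | $\sqrt T+\Delta\,T^{1-1/m}$ |

The table determines how fine a ladder must be for regret of order $\sqrt T$ (Corollary 1).

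The hard sequences use feature values with many digits. Theorem 3 shows that, for fixed $m$ and a fixed ladder, polynomially many digits are necessary for any exponent above $2/3$. It also shows that the same mechanism is costly with binary features when $m$ is large.

### 1.2. Background and Literature Review

Bu, Simchi-Levi and Wang (2022) study the same quasi-linear demand with Hölder feature effects. They use a price interval and compare with the true optimal price, obtaining the rate $\sqrt T\vee T^{m/(m+2\beta)}$ up to logarithms. Our fixed-ladder exponent is strictly larger, although our benchmark is only a rounded linear rule. Xu and Wang (2022) compete with the best linear pricing rule under adversarial features and binary demand, with regret $\tilde\Theta(m^{1/3}T^{2/3})$. Their benchmark is not confined to a ladder, and their exponent does not depend on $m$. If our model is correctly specified and the noise is sub-Gaussian, it is a linear bandit with regret $\tilde O(\sqrt T)$ (Abbasi-Yadkori et al. 2011).

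Our lower bound builds on the fact that thresholds cannot be learned online in the worst case (Littlestone 1988, Ben-David et al. 2009). We combine that binary-search argument with the local perturbations used for nonparametric bandits (Rigollet and Zeevi 2010). Two further obstacles arise here. The benchmark must be exactly the least squares fit, and on a fine ladder the seller can outperform the benchmark by moving several steps. The $\sqrt T$ term follows from a standard argument (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). The quadratic-depth search on the Boolean cube is classical (Muroga 1971, Maass and Turán 1994).

Our algorithm takes its estimate of price sensitivity from NSW. Montasser, Shetty and Zhivotovskiy (2025) use labelings of a cover as experts, and avoid the threshold obstruction by relaxing the benchmark. We use similar experts, keep the exact benchmark, and exploit smoothness of demand. Online local averaging appears in Kpotufe and Orabona (2013). Our weight update adapts second-order updates of Cesa-Bianchi et al. (2007) and Wintenberger (2017). We know of no earlier result giving the rates above.

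**Notation.** The vectors $e_1,\dots,e_m$ are the unit vectors. The *slope* of an affine function $\ell(x)=\alpha+\gamma^\top x$ is $\|\gamma\|_1$. Constants $c,C>0$ may change from line to line and never depend on $T$ or $\Delta$.

## 2. Model

The ladder is $Q=\{1,1+\Delta,\dots,2\}$, where $\Delta=1/N$ and $1\le N\le T$. A *midpoint* is the average of two adjacent ladder prices. We write $[u]$ for the ladder price nearest to $u$, with ties rounded up.

In period $t=1,\dots,T$ the seller sees $x_t\in[-1,1]^m$, posts $p_t\in Q$, and observes
$$d_t=bp_t+f(x_t)+\epsilon_t .$$
Policies are non-anticipating and may randomize. Let $g=-f/(2b)$ be the unconstrained optimal price, and put $g_t=g(x_t)$. The expected revenue of price $p$ is $|b|\{g_t^2-(p-g_t)^2\}$.

Let $\ell^*$ be the affine function minimizing $\sum_t(g_t-\ell(x_t))^2$. This is the optimal price of NSW's best linear model for non-IID features. As in their ladder setting, the clairvoyant posts $p_t^*=[\ell^*(x_t)]$.

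Fix $\beta\in(0,1]$, $L\ge1$, $\sigma>0$ and $0<\underline b<\bar b$, all known to the seller. An *instance* satisfies the following assumptions.

- **(A1)** $b\in[-\bar b,-\underline b]$.
- **(A2)** $g$ takes values in $[1,2]$, and $|g(x)-g(x')|\le L\|x-x'\|_\infty^\beta$.
- **(A3)** The $\epsilon_t$ are independent of each other and of the seller's randomization, with mean zero and variance at most $\sigma^2$.
- **(A4)** The sequence $x_1,\dots,x_T$ is fixed in advance and unknown to the seller. The matrix $M=T^{-1}\sum_t(1,x_t^\top)^\top(1,x_t^\top)$ is nonsingular, and $\ell^*$ has slope at most $L$.

## 3. Random Price Shocks with Local Correction

Our algorithm first estimates $b$ with random shocks. It then aggregates a finite family of rounded linear rules, correcting each rule nonparametrically near its jumps.

A *cell of depth $i$* is one of the $2^{im}$ dyadic cubes of side $2^{1-i}$ that partition $[-1,1]^m$. Let $J$ be the least integer with $2^J\ge\max\{4LN,T^{1/(2\beta)}\}$, and let $V$ be the set of vertices of the depth-$J$ cells. A *table* is the restriction of $x\mapsto[\ell(x)]$ to $V$, for an affine $\ell$ of slope at most $L$. Let $\Pi$ be the set of tables.

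Such an $\ell$ varies by at most $\Delta/2$ on a depth-$J$ cell. Hence a table assigns the vertices of that cell either one price or two adjacent prices $\mu\pm\Delta/2$. In the second case we call the cell *ambiguous*, with midpoint $\mu$.

A table is determined by the points $(v,\mu)\in\mathbb R^{m+1}$, with $v\in V$ and $\mu$ a midpoint, that satisfy $\ell(v)\ge\mu$. By Sauer's lemma, halfspaces in $\mathbb R^d$ cut at most $(k+1)^{d+1}$ subsets from $k$ points. Therefore
$$\log|\Pi|\le H:=(m+2)\log(N|V|+1).\tag{1}$$
Define $\phi(0)=\infty$ and $\phi(k)=\min\{k^{-1/2},(\Delta/k)^{1/3}\}$ for $k\ge1$. Set
$$T_0=\big\lceil\sqrt T+(\Delta T)^{2/3}\big\rceil,\qquad \bar s=\frac{\sigma}{2\underline b},\qquad G=4\Big(1+\frac{3\bar b}{2\underline b}\Big)^2+4\bar s^2,\qquad \eta=\min\Big\{\frac1{12G},\frac1\Delta\sqrt{\frac H{GT}}\Big\}.$$

**Algorithm 1 (RPS with local correction).**

1. For $t\le T_0$, post $p_t=(3+\varsigma_t)/2$, where the $\varsigma_t$ are independent uniform signs. Let $\hat b$ be the projection of $\frac2{T_0}\sum_{t\le T_0}\varsigma_td_t$ onto $[-\bar b,-\underline b]$.
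2. In period $T_0+1$, post price $1$. From this period on, record $y_t=(\hat bp_t-d_t)/(2\hat b)$. Give each table the weight $1/|\Pi|$.
3. For $t=T_0+2,\dots,T$, do the following.

   (a) *Local average.* Let $n_{t,i}$ be the number of earlier recorded periods whose features lie in the depth-$i$ cell of $x_t$. Put
   $$\rho_t=\min_{0\le i\le J}\max\{2^{-i\beta},\phi(n_{t,i})\}\le1 .$$
   Let $\hat g_t$ be the average of the recorded values in the cell of least minimizing depth.

   (b) *Recommendations.* If the depth-$J$ cell of $x_t$ is not ambiguous for table $\pi$, let $q_{t,\pi}$ be its single price. Otherwise, with $\mu$ its midpoint and $\operatorname{sign}0=1$, let
   $$q_{t,\pi}=\begin{cases}\mu+\frac\Delta2\operatorname{sign}(\hat g_t-\mu),&\rho_t\le\Delta,\\[2pt] \big[\mu+\frac{\Delta}{\rho_t}(\hat g_t-\mu)\big],&\rho_t>\Delta.\end{cases}$$

   (c) *Price.* Let $\bar p_t$ be the weighted mean of the $q_{t,\pi}$, and let $\nu_t$ be a midpoint within $\Delta/2$ of it. Post a random $p_t\in\{\nu_t\pm\Delta/2\}$ with mean $\bar p_t$.

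   (d) *Update.* Multiply the weight of $\pi$ by $1+X_{t,\pi}+X_{t,\pi}^2-Y_{t,\pi}$, where
   $$X_{t,\pi}=2\eta(\nu_t-y_t)(\bar p_t-q_{t,\pi}),\qquad Y_{t,\pi}=\eta^2G(\bar p_t-q_{t,\pi})^2 .$$

For fixed $m,\beta,L$, the tables can be listed from an arrangement of polynomially many hyperplanes in fixed dimension. The algorithm therefore uses polynomially many arithmetic operations in $T$.

### 3.1. Performance Metric and Regret Rate

Regret is the clairvoyant's expected revenue minus the seller's:
$$\mathrm{Regret}(T)=|b|\sum_{t=1}^T\mathrm E\big[(p_t-g_t)^2-(p_t^*-g_t)^2\big].\tag{2}$$
We call $(p-g_t)^2-(p_t^*-g_t)^2$ the *excess loss* of price $p$. It can be negative. The minimax regret is the infimum over policies of the supremum of (2) over instances.

For $0<\rho\le1$, define
$$K(\rho)=\rho^{-(m-1)/\beta}\min\{\Delta^{-1},\rho^{-1/\beta}\},\qquad n(\rho)=\max\big\{1,\min\{\rho^{-2},\Delta\rho^{-3}\}\big\}.$$
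For $m\ge2$, the product $\Psi=Kn$ decreases continuously and strictly from $\infty$ to $\Psi(1)=1$. Let $\rho_*$ be the solution of
$$\Psi(\rho_*)=T.\tag{3}$$

Intuitively, $K(\rho)$ counts the places on the jump hyperplanes where $g$ can be perturbed independently by $\pm\rho$. A clairvoyant who rounds in the right direction gains about $\Delta\rho$ per period at such a place. The seller needs about $\rho^{-2}$ observations to identify the sign. But after $k$ observations she can already gain about $k\rho^4$ by following her posterior mean. The clairvoyant's advantage thus lasts about $n(\rho)$ periods.

### 3.2. An Upper Bound on Regret

**Theorem 1.** *Let $m\ge2$. There are $C$ and $T_1$, depending only on $m,\beta,L,\sigma,\underline b,\bar b$, such that for $T\ge T_1$ and $1\le N\le T$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le C\big(\sqrt T+\Delta T\rho_*\big)$$
*on every instance.*

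The proof is in Appendix A.1. The table of $\ell^*$ reproduces the clairvoyant outside its ambiguous cells. Inside them, step (b) loses about $\Delta\rho_t$ per period, and those cells lie along hyperplanes.

### 3.3. A Lower Bound on Regret

**Theorem 2.** *Let $m\ge2$. There are $c>0$ and $T_1$, depending only on $m,\sigma,\underline b,\bar b$, such that for $T\ge T_1$ and $1\le N\le T$, every policy has an instance with*
$$\mathrm{Regret}(T)\ge c\big(\sqrt T+\Delta T\rho_*\big).$$
*The instance has Gaussian noise and $\lambda_{\min}(M)\ge1/(4m)$. The bound remains valid if the seller may post any price in $1+\Delta\mathbb Z$.*

The last sentence covers the two extra experimental prices that NSW allow. The proof, in Appendix A.2, stores the signs of the perturbations in the binary digits of the intercept of $\ell^*$. A final group of periods makes that affine function the exact least squares fit.

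### 3.4. Ladder Spacing

**Corollary 1.** *Fix $m\ge2$ and let $T\to\infty$.*

*(a) On a fixed ladder, the minimax regret is $\Theta(T^{(m-1+\beta)/(m-1+2\beta)})$.*

*(b) For $\beta=1$, it is given by the table in Section 1.1. It is $\Theta(\sqrt T)$ if and only if*
$$\Delta=O\big(T^{-(m+1)/(2m+8)}\big)\ \text{ for } m\le8,\qquad \Delta=O\big(T^{-(m-2)/(2m)}\big)\ \text{ for } m\ge8 .$$

*(c) If the Hölder condition is removed from (A2), it is $\Omega(\Delta T)$.*

Part (c) concerns NSW's own assumptions, which do not require $f$ to be continuous. Under those assumptions, no policy has sublinear regret on a fixed ladder with arbitrary features.

### 3.5. Features with Finitely Many Values

**Theorem 3.** *The following hold with $c,C,T_1$ depending only on $\sigma,\underline b,\bar b$, for all $T\ge T_1$.*

*(a) If the features lie in a known finite set $\mathcal X$, the minimax regret is at most*
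$$C\big(\sqrt T+(\Delta T)^{2/3}+H_{\mathcal X}+\Delta\sqrt{TH_{\mathcal X}}\big),\qquad H_{\mathcal X}=(m+2)\log(N|\mathcal X|+1).$$

*(b) If $\mathcal X=\{0,1\}^m$ and $5\le m\le\sqrt T/2$, it is at least $c\min\{\Delta^2T,\ \Delta m\sqrt T\}$.*

*In particular, for binary features on a fixed ladder it is $\Theta(m\sqrt T)$ when $T^{1/6}\le m\le\sqrt T/2$.*

**Remark 1.** For fixed $m$ and $N$, features with $B$ binary digits admit regret $O(T^{2/3}+B+\sqrt{TB})$ by part (a). An exponent above $2/3$ therefore requires polynomially many digits. Part (b) shows that many one-bit features can take the place of a few precise ones.

## 4. Conclusion

With a price ladder and arbitrary features, competing with a misspecified linear model requires learning the true demand along the boundaries where the rounded price jumps. We have found the order of this cost for evenly spaced ladders with at most $T$ steps, fixed $m\ge2$ and $\beta\le1$. We have not treated smoother feature effects, an unknown $\beta$, or the dependence of the constants in Theorems 1 and 2 on $m$.

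## Appendix A. Proofs for Theoretical Analysis

The lemmas are stated and proved in Appendix A.5.

### A.1. Proof of Theorem 1

**Price sensitivity.** For $t\le T_0$ we have $2\varsigma_td_t=b+2\varsigma_t(3b/2+f(x_t)+\epsilon_t)$. The random terms are independent and centered, with bounded variance. Hence $\mathrm E(\hat b-b)^2\le C/T_0$. Put $\delta=3|\hat b-b|/(2\underline b)$. The choice of $T_0$ gives
$$T\,\mathrm E[\delta^2+\Delta\delta]\le C\big(T/T_0+\Delta T/\sqrt{T_0}\big)\le CT_0.\tag{4}$$
Since $0\le 2g_t-p_t\le3$, for $t>T_0$ we can write
$$y_t=g_t+u_t+\xi_t,\qquad u_t=\frac{(|b|-|\hat b|)(2g_t-p_t)}{2|\hat b|},\qquad |u_t|\le\delta,\qquad \xi_t=\frac{\epsilon_t}{2|\hat b|}.\tag{5}$$
Given the first $T_0$ periods, the $\xi_t$ are independent and centered, with variance at most $\bar s^2$.

**The clairvoyant's table.** Let $\pi^*$ be the table of $\ell^*$. Let $\mathcal A$ be the set of periods $t\ge T_0+2$ whose depth-$J$ cell is ambiguous for $\pi^*$. On a cell, $\ell^*$ lies between its extreme values at the vertices, and rounding is monotone. So $q_{t,\pi^*}=p_t^*$ outside $\mathcal A$, while $p^*_t\in\{\mu\pm\Delta/2\}$ on $\mathcal A$.

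Each of the first $T_0+1$ periods has excess loss at most $1$. Lemmas 2 and 3 and inequality (4) therefore give
$$\mathrm{Regret}(T)\le C\Big(T_0+H+\Delta\sqrt{TH}+\Delta\sum_{t\in\mathcal A}\rho_t\Big).\tag{6}$$

**Counting cells.** Call a cell *cut* if $\min\ell^*<\mu\le\max\ell^*$ on its closure for some midpoint $\mu$. If $t\in\mathcal A$, the cell of $x_t$ is cut at every depth $i\le J$.

At most $mN2^{i(m-1)}$ cells of depth $i$ are cut. To see this, assume $\ell^*$ is not constant, since otherwise no cell is cut. Arrange the cells in $2^{i(m-1)}$ columns along the coordinate with the largest absolute coefficient. Along a column, the intervals $(\min\ell^*,\max\ell^*]$ are successive translates of one interval, whose length is at most $m$ times the translation. So each of the $N$ midpoints lies in at most $m$ of them.

Now fix $\rho\in[\rho_*,1]$, and let $i\ge0$ be the least integer with $2^{-i\beta}\le\rho$. Then $2^i\le2\rho^{-1/\beta}$, and $i\le J$ by Lemma 1(a). The number of cut cells of depth $i$ is at most
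$$\min\{2^{im},mN2^{i(m-1)}\}\le m2^mK(\rho).$$
If $\rho_t>\rho$, then $\phi(n_{t,i})>\rho$, and hence $n_{t,i}<n(\rho)$. This happens at most $\lceil n(\rho)\rceil\le2n(\rho)$ times in each cell. By Lemma 1(a),
$$\sum_{t\in\mathcal A}\rho_t\le T\rho_*+\int_{\rho_*}^1\#\{t\in\mathcal A:\rho_t>\rho\}\,d\rho\le T\rho_*+m2^{m+1}\int_{\rho_*}^1\Psi(\rho)\,d\rho\le CT\rho_* .$$

Finally, $H\le C\log T$, so $H+\Delta\sqrt{TH}\le CT_0$. Lemma 1(b) gives $T_0\le C(\sqrt T+\Delta T\rho_*)$. Substituting into (6) proves the theorem. □

### A.2. Proof of Theorem 2

In Steps 1–4, let $b=-\bar b$ be known to the seller, and let $\epsilon_t\sim N(0,\sigma^2)$. Put
$$s=\frac{\sigma}{2\bar b},\quad \rho=\rho_*,\quad h=\rho^{1/\beta},\quad n=\lceil n(\rho)\rceil,\quad c_0=\min\Big\{\frac1{16m},\frac s8\Big\},\quad a=c_0\rho,$$
and $\tau=\min\{\Delta/2,\,h/256,\,a,\,1/T\}$. Assume $T\ge64m$.

**Step 1: sites.** Choose a midpoint $\mu\in[5/4,3/2]$, which exists for every $N$. Let $\ell_0(x)=\mu+e_m^\top x/16$ and $h'=16\Delta\lceil h/\Delta\rceil$. Let $Z$ consist of the points of $[0,1/2]^m$ whose first $m-1$ coordinates are multiples of $h/2$ and whose last coordinate is a multiple of $h'$.

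The points of $Z$ are at least $h/2$ apart, and $\ell_0$ takes a midpoint value at each of them. Since $h'\le32\max\{h,\Delta\}$,
$$|Z|\ge h^{-(m-1)}/(2h')\ge K(\rho)/64 .$$
By (3), $n|Z|\ge T/64$. So the first $T'=\lfloor T/64\rfloor$ periods can be split into consecutive blocks of lengths $n_k\le n$, assigned to distinct sites $z_k\in Z$.

**Step 2: encoding the signs.** Draw an independent uniform sign $\omega_k$ for each block. Define
$$\ell_\omega=\ell_0+\tau\sum_i2^{-i}\omega_i,\qquad v_k=z_k-16\tau\sum_{i<k}2^{-i}\omega_i\,e_m .$$
Throughout block $k$ the feature is $v_k$, and we set $g(v_k)=\ell_0(z_k)+a\omega_k$. We have
$$\ell_\omega(v_k)=\ell_0(z_k)+\theta_k,\qquad \theta_k=\tau\sum_{i\ge k}2^{-i}\omega_i .$$
The sum is finite, so $0<\omega_k\theta_k<\tau$. Consequently
$$[\ell_\omega(v_k)]=\ell_0(z_k)+\omega_k\Delta/2,\tag{7}$$
although $v_k$ depends only on the earlier signs. The residual $r_k=g(v_k)-\ell_\omega(v_k)=a\omega_k-\theta_k$ satisfies $|r_k|\le a$.

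**Step 3: making $\ell_\omega$ the least squares fit.** Let $S=\lfloor T/(4m)\rfloor\ge T/(8m)$, and put
$$U_0=\sum_kn_kr_k,\qquad U_i=\sum_kn_kr_k\,e_i^\top v_k\quad(1\le i\le m).$$
After the blocks, present each of the $2m$ points $\pm e_i$ for $S$ periods, with
$$g(\pm e_i)=\ell_\omega(\pm e_i)+r_{i,\pm},\qquad r_{i,\pm}=-\frac{U_0}{2mS}\mp\frac{U_i}{2S}.$$
In all remaining periods present $(1,\dots,1)$, with $g=\ell_\omega$ there.

The new residuals sum to $-U_0$, and their inner product with coordinate $i$ is $-U_i$. So the normal equations hold for $\ell_\omega$. The points $\pm e_i$ alone give $\lambda_{\min}(M)\ge2S/T\ge1/(4m)$. Thus $\ell^*=\ell_\omega$, whose slope is $1/16$, and (A4) holds.

We next check (A2). Since $|U_i|\le aT/64$, every residual has absolute value at most $ma\le\rho/16$. In particular, all assigned values of $g$ lie in $[1,2]$. Two distinct presented points are at a distance $D\in[h/4,2]$. Using $D\le2D^\beta$ and $\rho=h^\beta\le4D^\beta$, their values differ by at most
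$$D/16+\rho/8\le D^\beta .$$
Extend $g$ to the cube by the formula $\min_{x'}\{g(x')+\|x-x'\|_\infty^\beta\}$, with $x'$ ranging over presented points, and clip to $[1,2]$. This gives (A2). Every realization of $\omega$ therefore defines an instance.

**Step 4: regret.** We have $n-1\le\min\{\rho^{-2},\Delta\rho^{-3}\}$ and $a\le\rho$. Hence
$$(n-1)a^2/s^2\le\tfrac1{64}\min\{1,\Delta/a\}.$$
By (7) and Lemma 4, each of the first $T'$ periods has expected excess loss at least $\Delta a/2$.

It remains to bound what the seller can recover later. At a point with residual $r=g-\ell^*$, put $D_0=|[g]-g|\le\Delta/2$. Then
$$|[\ell^*]-g|\le|[\ell^*]-\ell^*|+|r|\le|[g]-\ell^*|+|r|\le D_0+2|r| .$$
Every price in $1+\Delta\mathbb Z$ is at distance at least $D_0$ from $g$. Its excess loss is therefore at least $-2\Delta|r|-4r^2$.

Substitute $r_k=a\omega_k-\theta_k$ in $U_i$. The terms containing $a\omega_k$ are martingale differences, because $v_k$ depends only on earlier signs. Their sum has second moment at most $a^2nT\le T$, as $n\le2\rho^{-2}$. The terms containing $\theta_k$ total at most $T\tau\le1$ in absolute value. Thus $(\mathrm EU_i^2)^{1/2}\le2\sqrt T$ and $(\mathrm Er_{i,\pm}^2)^{1/2}\le16m/\sqrt T$.

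Averaging over $\omega$, we find an instance with
$$\mathrm{Regret}(T)\ge\bar b\Big(\frac{c_0}{256}\Delta T\rho_*-32m\Delta\sqrt T-1024m^2\Big).\tag{8}$$

**Step 5: the $\sqrt T$ term.** Let $b_0=(\underline b+\bar b)/2$ and $\zeta=T^{-1/4}$. Consider two instances with constant $g_\pm=3/2\pm\zeta$ and $|b_\pm|=b_0/(1\pm4\zeta/3)$. Both have $N(0,\sigma^2)$ noise and features cycling through the points $\pm e_i$. For large $T$ they satisfy (A1)–(A4) and the eigenvalue bound.

Their mean demands at price $p$ differ by at most $3b_0\zeta|p-3/2|$. Let $V_\pm=\sum_t\mathrm E_\pm(p_t-g_\pm)^2$. If $V_+\le\sqrt T$, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathrm P_+\|\mathrm P_-)\le\frac{9b_0^2\zeta^2}{2\sigma^2}(2V_++2T\zeta^2)\le\kappa_0:=\frac{18b_0^2}{\sigma^2}.$$
For any event $E$, we have $\mathrm P_+(E)+\mathrm P_-(E^c)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6). Applying this to $E=\{p_t<3/2\}$ for each $t$ gives $V_++V_-\ge\frac12e^{-\kappa_0}\sqrt T$.

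Whether or not $V_+\le\sqrt T$, it follows that $\max V_\pm\ge\frac14e^{-\kappa_0}\sqrt T$. The clairvoyant's total squared error is at most $T\Delta^2/4$. Put $c_1=(e^{-\kappa_0}/2)^{1/2}$. If $\Delta\le c_1T^{-1/4}$, one of the two instances has regret at least $c\sqrt T$. Taking the worse of that instance and the one in (8) proves the theorem in this case.

If $\Delta>c_1T^{-1/4}$, Lemma 1(b) gives $\Delta T\rho_*\ge c_1^2\sqrt T$ and $\rho_*\ge c_1T^{-1/3}$. For large $T$, the negative terms in (8) then total at most half of the positive term, and (8) alone proves the theorem. None of the constants depends on $\beta$ or $L$. □

### A.3. Proof of Corollary 1

For $\rho\le\Delta$ we have $\Psi(\rho)=\Delta^{-1}\rho^{-(m-1+2\beta)/\beta}$. On a fixed ladder, $\rho_*\le\Delta$ for large $T$, and solving (3) gives (a).

For $\beta=1$, $\Psi(\rho)$ equals
$$\Delta^{-1}\rho^{-(m+1)},\qquad \Delta\rho^{-(m+3)},\qquad \rho^{-m}$$
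on $(0,\Delta]$, $[\Delta,\Delta^{1/3}]$ and $[\Delta^{1/3},1]$, respectively. Solving (3) gives the table. The term $\Delta T\rho_*$ increases with $\Delta$, and at the two breakpoints it equals $T^{m/(m+2)}\ge\sqrt T$ and $T^{1-4/m}$. It therefore crosses $\sqrt T$ in the second row when $m\le8$ and in the third when $m\ge8$. This gives (b).

For (c), apply Theorem 2 with $\beta=1/\log_2T$. Then $\Psi(1/2)\ge T$, so $\rho_*\ge1/2$, and the constants do not depend on $\beta$. □

### A.4. Proof of Theorem 3

**Part (a).** Run Algorithm 1 with tables defined on $\mathcal X$ in place of $V$, and let table $\pi$ recommend $\pi(x_t)$. Bound (1) holds with $H=H_{\mathcal X}$, and one table equals the clairvoyant in every period. Lemma 2 and (4), whose constants do not involve $m$, give the claim.

**Part (b).** Let $k=m-3$ and $K_0=k(k-1)/2$, so that $m^2/25\le K_0\le m^2/2$. For each $\omega\in\{\pm1\}^{K_0}$, we construct distinct points $v_1,\dots,v_{K_0}\in\{0,1\}^k$ and an affine function $\psi_\omega$ such that $v_j$ depends only on $\omega_1,\dots,\omega_{j-1}$ and $\omega_j\psi_\omega(v_j)>0$.

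Start with intercept $1$. Suppose the first $i-1$ coefficients have been chosen so that the values on $\{0,1\}^{i-1}$ are distinct, say $u_1<\dots<u_{2^{i-1}}$. Consider the points whose last nonzero coordinate is the $i$th. Their values are $u_l+w$, where $w$ is the next coefficient.

Querying the sign of $u_l+w$ reveals whether $-w<u_l$. Run a binary search for $-w$ among the $2^{i-1}$ intervals $(u_{l-1},u_l)$, with $u_0=-\infty$, using the next signs of $\omega$ as answers. It queries $i-1$ distinct points, and every sequence of answers is feasible. Choose $-w$ in the final interval, avoiding finitely many values so that all $2^i$ values are distinct. Stages $i=1,\dots,k$ use $K_0$ signs in total.

Put $s=\sigma/(2\bar b)$, $n=\lfloor T/(8K_0)\rfloor\ge1$ and
$$a=\min\{1/32,\,s/8\}\cdot\min\{\Delta,\,n^{-1/2}\}.$$
Rescale $\psi_\omega$ so that the absolute values of its coefficients, including the intercept, sum to at most $a$. For a midpoint $\mu$ and $(v,z)\in\{0,1\}^k\times\{0,1\}^3$, define
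$$\ell_\omega(v,z)=\mu+\psi_\omega(v)+\tfrac\Delta8(z_1+z_2+z_3).$$
Take $b=-\bar b$, $N(0,\sigma^2)$ noise and uniform $\omega$. Present the features in three groups.

1. For $j=1,\dots,K_0$, present $(v_j,0,0,0)$ for $n$ periods, with $g=\mu+a\omega_j$. Its residual $r_j=g-\ell_\omega$ satisfies $|r_j|\le a$.
2. For each $j$ and each $(z_1,z_2)\ne(0,0)$, present $(v_j,z_1,z_2,0)$ for $n$ periods, with residual $(-1)^{z_1+z_2}r_j$.
3. In the remaining periods, of which there are at least $T/2$, cycle through $(v,0,0,1)$ for $v\in\{0,e_1,\dots,e_k\}$, with residual zero.

The presented points span $\mathbb R^m$ affinely. For each $j$, the four points built from $v_j$ contribute zero to the normal equations. Hence $\ell^*=\ell_\omega$, and its slope is at most $1$. Distinct binary points are at distance $1$ and $g\in[1,2]$, so $g$ extends as in Appendix A.2 to satisfy (A2).

In groups 2 and 3, both $g$ and $\ell^*$ lie in $(\mu,\mu+\Delta/2)$. The clairvoyant is optimal there, so the excess loss is nonnegative. Lemma 4 applies to each block of group 1, which has $nK_0\ge T/16$ periods in total. The average regret is thus at least $\bar bT\Delta a/32$. Since $n^{-1/2}\ge m/(2\sqrt T)$, part (b) follows.

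The final statement follows because $H_{\mathcal X}=O(m^2)$ for binary features and fixed $N$. □

### A.5. Lemmas

**Lemma 1 (The rate function).** *Let $m\ge2$.*

*(a) $\rho_*\ge T^{-1/2}$ and $\int_{\rho_*}^1\Psi\le T\rho_*$.*

*(b) $\rho_*\ge\min\{\Delta,(\Delta T)^{-1/3}\}$. Consequently $(\Delta T)^{2/3}\le\sqrt T+\Delta T\rho_*$.*

*Proof.* Both $K$ and $n$ are continuous, nonincreasing and piecewise powers of $1/\rho$. For $\rho>\Delta^\beta$, the exponent of $K$ is $m/\beta\ge2$. For $\rho<\Delta^{1/3}$, the exponent of $n$ is $2$ or $3$. The remaining range has nonempty interior only if $\beta<1/3$, and then the exponent of $K$ exceeds $3$. So $\rho^2\Psi(\rho)$ is nonincreasing. This gives $\rho_*^2T\ge1$, and $\Psi(\rho)\le T\rho_*^2/\rho^2$ for $\rho\ge\rho_*$. Part (a) follows.

For $\rho=\min\{\Delta,(\Delta T)^{-1/3}\}$ we have $\Psi(\rho)\ge\Delta^{-1}\rho^{-3}\ge T$, so $\rho_*\ge\rho$. If $\Delta\le T^{-1/4}$, then $(\Delta T)^{2/3}\le\sqrt T$. Otherwise $\rho=(\Delta T)^{-1/3}$, and $(\Delta T)^{2/3}\le\Delta T\rho_*$. □

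In Lemmas 2 and 3, expectations are conditional on the first $T_0$ periods.

**Lemma 2 (Aggregation on a ladder).** *For every table $\pi$,*
$$\sum_{t\ge T_0+2}\mathrm E\big[(p_t-g_t)^2-(q_{t,\pi}-g_t)^2\big]\le12GH+4\Delta\sqrt{GTH}+T(4\delta^2+2\Delta\delta).$$

*Proof.* Let $\mathrm E_t$ condition on everything before $p_t$ is drawn. By (5) and the definition of $G$, we have $\mathrm E_tX_{t,\pi}^2\le Y_{t,\pi}\le1/4$. Since $1+X+X^2\ge3/4$, all multipliers are at least $1/2$. The weighted sum of the $X_{t,\pi}$ over tables is zero, by the definition of $\bar p_t$. The total weight is therefore a positive supermartingale starting at $1$.

For real $X$ and $0\le Y\le1/4$,
$$\log(1+X+X^2-Y)\ge\log(1+X+X^2)+\log(1-4Y/3)\ge X-X^2-2Y.$$
For $X\ge-1/2$, the last step uses $\log(1+X)\ge X-X^2$. For $X<-1/2$, it uses $X-X^2<-3/4<\log(3/4)$. By Jensen's inequality, the expected logarithm of the final weight of $\pi$ is at most $0$. Hence
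$$\sum_t\mathrm EX_{t,\pi}\le H+3\sum_t\mathrm EY_{t,\pi}.$$
Write $q_t=q_{t,\pi}$. Dividing by $\eta$ and using (5) gives
$$\sum_t\mathrm E\big[2(\nu_t-g_t)(\bar p_t-q_t)\big]\le\frac H\eta+\sum_t\mathrm E\big[3\eta G(\bar p_t-q_t)^2+2\delta|\bar p_t-q_t|\big].\tag{9}$$

Let $D_t=(q_t-\nu_t)^2-\Delta^2/4$, which is nonnegative because $q_t\in Q$. Expanding around $\nu_t$ gives
$$\mathrm E_t(p_t-g_t)^2-(q_t-g_t)^2=2(\nu_t-g_t)(\bar p_t-q_t)-D_t.\tag{10}$$
Also $(\bar p_t-q_t)^2\le2D_t+\Delta^2$. Since $\eta\le1/(12G)$,
$$3\eta G(\bar p_t-q_t)^2\le\tfrac12D_t+3\eta G\Delta^2,\qquad 2\delta|\bar p_t-q_t|\le\tfrac12D_t+4\delta^2+2\Delta\delta .$$
The terms $D_t$ cancel when (9) and (10) are combined. What remains is at most $H/\eta+3\eta G\Delta^2T+T(4\delta^2+2\Delta\delta)$, and the choice of $\eta$ completes the proof. □

**Lemma 3 (Local correction).** *For $t\in\mathcal A$, the expected excess loss of $q_{t,\pi^*}$ is at most $C(\Delta\rho_t+\Delta\delta+\delta^2)$.*

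*Proof.* Write $\rho=\rho_t$ and $r=g_t-\mu$, and let $k$ be the number of observations averaged in $\hat g_t$. The choice of these observations depends only on the features, so it is deterministic. The definition of $\rho_t$ gives $k\ge\min\{\rho^{-2},\Delta\rho^{-3}\}$.

By (5) and (A2), the error $F=\hat g_t-g_t$ is the sum of a term bounded by $A=2L\rho+\delta$ and an average of $k$ of the variables $\xi$. Hence
$$|\mathrm EF|\le A,\qquad \mathrm E|F|\le A+\bar s/\sqrt k,\qquad \mathrm EF^2\le2A^2+2\bar s^2/k.$$

*Case $\rho\le\Delta$.* Here $k\ge\rho^{-2}$. The squared errors of the prices $\mu\pm\Delta/2$ differ by $2\Delta|r|$. The recommendation is the worse of the two only if $|r|\le|F|$. The expected excess loss is thus at most $2\Delta(A+\bar s\rho)$.

*Case $\rho>\Delta$.* Here $k\ge\Delta\rho^{-3}$. Put $\lambda=\Delta/\rho<1$ and $\tilde q=\mu+\lambda(\hat g_t-\mu)$, so that
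$$\tilde q-g_t=-(1-\lambda)r+\lambda F.$$
Since $g_t\in[1,2]$, we have $|[\tilde q]-g_t|\le|\tilde q-g_t|+\Delta/2$. The clairvoyant's squared error is at least $(|r|-\Delta/2)^2$. The excess loss is therefore at most
$$(\tilde q-g_t)^2-r^2+\Delta|\tilde q-g_t|+\Delta|r| .$$
We also have
$$\mathrm E(\tilde q-g_t)^2\le(1-\lambda)r^2+2\lambda A|r|+\lambda^2\mathrm EF^2,\qquad \Delta\,\mathrm E|\tilde q-g_t|\le\Delta|r|+\tfrac12\Delta^2+\tfrac12\lambda^2\mathrm EF^2 .$$
So the expected excess loss is at most
$$-\lambda r^2+2(\lambda A+\Delta)|r|+\tfrac32\lambda^2\mathrm EF^2+\tfrac12\Delta^2\ \le\ 5\lambda A^2+\frac{2\Delta^2}\lambda+\frac{3\bar s^2\lambda^2}k+\frac{\Delta^2}2,$$
where we maximized over $|r|$. Now $\lambda A^2\le8L^2\Delta\rho+2\delta^2$, and each of $\Delta^2/\lambda$, $\lambda^2/k$ and $\Delta^2$ is at most $\Delta\rho$. □

**Lemma 4 (One hidden sign).** *Let $b=-\bar b$, $\epsilon_t\sim N(0,\sigma^2)$ and $s=\sigma/(2\bar b)$. Suppose a point $v$ is presented for a block of at most $n$ periods, with $g(v)=\mu+a\omega$ and clairvoyant price $\mu+\omega\Delta/2$. Here $\mu$ is a fixed midpoint, and $\omega$ is a uniform sign independent of $v$ and of the history before the block. If*
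$$(n-1)a^2/s^2\le\tfrac1{64}\min\{1,\Delta/a\},$$
*then any policy with prices in $1+\Delta\mathbb Z$ has expected excess loss at least $\Delta a/2$ in each period of the block.*

*Proof.* Whatever price is posted, observing demand is equivalent to observing $a\omega+\xi$ with $\xi\sim N(0,s^2)$. After $j\le n-1$ observations, the posterior mean of $\omega$ is
$$W=\tanh\Big(\frac a{s^2}\sum_{i\le j}(a\omega+\xi_i)\Big).$$
With $\kappa=ja^2/s^2$, the bound $|\tanh u|\le|u|$ gives
$$\mathrm EW^2\le\kappa^2+\kappa\le\tfrac1{32}\min\{1,\Delta/a\}.$$
Any permitted price satisfies $|p-\mu|=\Delta/2+u$ for some $u\ge0$. Its conditional expected excess loss is
$$(p-\mu)^2-2(p-\mu)aW+a^2-(\Delta/2-a)^2\ \ge\ u^2-2ua|W|+\Delta a(1-|W|)\ \ge\ \Delta a(1-|W|)-a^2W^2 .$$
Since $\mathrm E|W|\le1/4$ and $a^2\mathrm EW^2\le\Delta a/32$, the expectation is at least $\Delta a/2$. □
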